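\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[The price of uniformity in the response]{Certainty bands for the conditional cumulative distribution function: the price of uniformity in the response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how narrow a certainty band for the conditional cumulative distribution function can be, when this function or its first derivative is Lipschitz in a real covariate, with a known constant. For a positive Lipschitz design density and regular half-widths of the minimax order, a band with worst-case coverage tending to one exists if and only if an explicit integral tends to zero. This gives the leading constant and the $\log\log n$ term of the optimal width. Covering all values of the response is strictly more expensive than covering one value. The optimum is attained by a nonlinear estimator, at widths where local linear smoothers with a bandwidth of the optimal order have worst-case coverage tending to zero. The same criterion holds for charts of conditional quantiles.
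\end{abstract}
\maketitle

\subsection*{Keywords:} Conditional cumulative distribution function, certainty bands, minimax lower bound, optimal recovery, quantiles.

\section{\bf Introduction}
\subsection{Motivations}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ of real random variables, where $X$ has a density $f_X$. We are interested in the conditional cumulative distribution function ({\it cond-cdf})
\[
F(t|x)=\PP(Y\le t\,|\,X=x),
\]
for $t\in\R$ and $x$ in a compact interval $I$. We call a band $[\widehat F(t|x)\pm w_n(x)]$ a \emph{certainty band} over a class of laws if it contains $F(t|x)$ for all $(x,t)\in I\times\R$ with a probability tending to one, uniformly over the class.

Bands of asymptotic level 100\% are usually derived from a law of the logarithm, as in Deheuvels and Mason~\cite{DM}. For the {\it cond-cdf}, Einmahl and Mason~\cite{EM} proved such a law for the Nadaraya-Watson estimator. Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin~\cite{FFMM} obtained the following one for the local linear estimator $\widehat F_n^{(1)}$, with kernel $K_0$ and bandwidth $h$.

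\begin{theorem}[see Proposition 1 in~\cite{FFMM}]
Let $\widehat f_n$ be the kernel estimator of $f_X$, and let $L_n(x)^2=\|K_0\|_2^2\log(1/h)/(2nh\widehat f_n(x))$. Assume the regularity conditions of~\cite{FFMM}, that $h\to0$ and $nh/\log n\to\infty$, and that the bias is uniformly negligible with respect to $L_n$. Then
\[
\sup_{t\in\R}\sup_{x\in I}L_n(x)^{-1}\big|\widehat F^{(1)}_n(t|x)-F(t|x)\big|\xrightarrow{\ \PP\ }1 .
\]
\end{theorem}

Later, Xie~\cite{Xie} gave uniform bias expansions and linear representations for local linear estimators of $F$. Cattaneo \emph{et al.}~\cite{CCJM,CMU} calibrated local polynomial bands by Gaussian approximation and by the bootstrap. These bands are built around a given estimator, which leaves open how much another one could gain. In Gaussian regression, that question was answered to first order by Korostelev~\cite{Kor} and Donoho~\cite{Don}, and for a random design by Bertin~\cite{Ber} and Ga\"iffas~\cite{Gai}. The function $\psi$ below is defined in Section~\ref{S:not}.

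\begin{theorem}[see Theorems 1 and 2 in~\cite{Gai}]\label{T:Gai}
Consider regression on $[0,1]$ with $\mathcal N(0,\sigma^2)$ errors and a positive H\"older design density. Over a bounded H\"older ball of order $\beta$ and constant $L$, the minimax risk in the supremum norm, with the error at $x$ divided by
\[
\left(\frac{2\sigma^2L^{1/\beta}\log n}{(2\beta+1)\|\psi\|_2^2\,nf_X(x)}\right)^{\beta/(2\beta+1)},
\]
tends to one.
\end{theorem}

A first-order statement cannot see what separates the {\it cond-cdf} from a regression function, namely the supremum over $t$. For instance, if the conditional median does not depend on $x$, the limit constant in~\cite{FFMM} is the same for $t$ equal to this median as for all $t$ together.

Here we prove a lower bound which is precise enough to see this supremum, and we show that it is attained, for $\beta\in\{1,2\}$. In the expression of Theorem~\ref{T:Gai}, take $\sigma^2=1/4$ and replace $\log n$ by $\ell_n\asymp\log n$. Under the assumptions of Section~\ref{S:not}, a certainty band with this half-width exists if and only if
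\[
\ell_n-\log n+\frac{2\beta+5}{4}\log\log n\longrightarrow+\infty .
\]
For a single value of $t$, the coefficient $(2\beta+5)/4$ can be raised to $(2\beta+3)/2$. For local linear smoothers with a bandwidth of the optimal order, it cannot exceed $1$. So uniformity in $t$ has a price, and these smoothers pay at least twice that price. To our knowledge, neither fact has been observed before.

Section~\ref{S:main} contains the lower bound and the estimator which attains it. Section~\ref{S:app} applies them to the {\it cond-cdf} and to the conditional quantiles. The proofs are gathered in Section~\ref{S:proofs}.

\subsection{Notations and assumptions}\label{S:not}

We fix $\beta\in\{1,2\}$, $L>0$, and a compact interval $J$ whose interior contains $I$. Let $\Sigma(\beta,L)$ be the set of functions whose derivative of order $\beta-1$ is $L$-Lipschitz. Our assumptions on the law of $(X,Y)$ are:
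\begin{enumerate}
\item[(F.1)] $f_X$ is a fixed density, Lipschitz and strictly positive on $J$;
\item[(F.2)] $F(\cdot|x)$ is continuous for each $x\in J$, and $F(t|\cdot)\in\Sigma(\beta,L)$ on $J$ for each $t\in\R$.
\end{enumerate}
We write $\mathcal F$ for the class defined by (F.2). Put $b_n=(\log n/n)^{1/(2\beta+1)}$. The half-widths $w_n$ are non-random functions on $I$ such that:
\begin{enumerate}
\item[(W)] the functions $w_n/b_n^\beta$ are bounded, bounded away from $0$ and Lipschitz, uniformly in $n$.
\end{enumerate}

Let $\psi$ minimize $\|\psi\|_2$ among the functions of $\Sigma(\beta,1)$ on $\R$ with $\psi(0)=1$. For $\beta=1$ we have $\psi(v)=(1-|v|)_+$. For $\beta=2$ it is the quadratic spline described by Zhao~\cite{Zhao}. We use two known facts of optimal recovery (see~\cite{Don,Leo}, and Appendix A in~\cite{Gai}), in which $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\R)$:
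\begin{enumerate}
\item[(K.1)] $\psi$ is even and compactly supported, and $\int\psi>0$;
\item[(K.2)] with $K=\psi/\int\psi$, the supremum of $f(0)-\langle K,f\rangle$ over $f\in\Sigma(\beta,1)$ is attained at $f=\psi$.
\end{enumerate}
We set $\theta=\langle K,\psi\rangle=\|K\|_2\|\psi\|_2$, and
\[
h_n(x)=\big(w_n(x)/L\big)^{1/\beta},\qquad
u_n(x)=2\|\psi\|_2\,w_n(x)\sqrt{nh_n(x)f_X(x)} .
\]
Thus $h_n\asymp b_n$ and $u_n\asymp\sqrt{\log n}$. Our results are expressed through the integral
\begin{equation}\label{E:Lambda}
\Lambda_n=\int_I\frac{\exp(-u_n(x)^2/2)}{h_n(x)\sqrt{u_n(x)}}\,dx
\end{equation}
and the worst-case coverage of an estimator $\widehat F$,
\[
\Pi_n(\widehat F)=\inf_{F\in\mathcal F}\PP\Big\{|\widehat F(t|x)-F(t|x)|\le w_n(x)\text{ for all }(x,t)\in I\times\R\Big\}.
\]
The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or on $F\in\mathcal F$, and $n$ is always taken large enough.

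\section{\bf The optimal coverage of a band}\label{S:main}
\subsection{The lower bound}

\begin{theorem}\label{T:low}
Let $\beta\in\{1,2\}$. Under (F.1-2) and (W), we have
\[
\sup_{\widehat F}\Pi_n(\widehat F)\le\exp(-c\Lambda_n)+o(1),
\]
where the supremum is over all estimators, including those which use $f_X$.
\end{theorem}

By a \emph{local linear smoother at scale $b_n$} we mean an estimator $\widehat F(t|x)=\sum_iW_i(x)\1_{\{Y_i\le t\}}$ whose weights do not depend on $t$ or on the $Y_i$, and satisfy, for some $C_0$ and with a probability tending to one,
\[
\sum_iW_i(x)=1,\qquad |W_i(x)|\le\frac{C_0}{nb_n}\1_{\{|X_i-x|\le C_0b_n\}}\qquad\text{for all }x\in I .
\]
The weights may be negative. The estimators of~\cite{EM} and~\cite{FFMM} with $h\asymp b_n$ are examples. For them the bound is stronger.

\begin{proposition}\label{P:lin}
Under the assumptions of Theorem~\ref{T:low}, every local linear smoother at scale $b_n$ satisfies
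\[
\Pi_n(\widehat F)\le\exp\big(-c(\log n)^{1/4}\Lambda_n\big)+o(1).
\]
\end{proposition}

\subsection{An estimator which attains the bound}\label{S:est}

For $G$ among $\psi,K$ and the functions $\kappa,\lambda,H$ defined below, we write $G_z=G(\cdot-z)$. Taylor's formula gives $f(0)-\langle K,f\rangle=\langle\kappa,f^{(\beta)}\rangle$, where
\[
\kappa(v)=-\sgn(v)\int_{|v|}^\infty K(s)\,ds\quad(\beta=1),\qquad
\kappa(v)=-\int_{|v|}^\infty(s-|v|)K(s)\,ds\quad(\beta=2).
\]
Hence (K.2) says that
\begin{equation}\label{E:kappa}
\int|\kappa|=1-\theta,\qquad \psi^{(\beta)}=\sgn\kappa\quad\text{almost everywhere on }\{\kappa\ne0\}.
\end{equation}
By Lemma~\ref{L:aux} below, we can fix $\eta>0$, a point $v_0$ and two compactly supported $C^\infty$ functions $\lambda$ and $\chi$ such that:
\begin{enumerate}
\item[(K.3)] $|\kappa-\lambda|+|\lambda|=|\kappa|$, and $\lambda(v)=c_1(v-v_0)$ for $|v-v_0|\le2\eta$, with $c_1\neq0$;
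\item[(K.4)] $\chi$ is a probability density, and $\lambda_z\ge c>0$ on its support for all $|z|\le\eta$.
\end{enumerate}
Put $H=(-1)^\beta\lambda^{(\beta)}$ and $D=(-1)^\beta\chi^{(\beta)}$, so that $\langle H,f\rangle=\langle\lambda,f^{(\beta)}\rangle$ and $\langle D,f\rangle=\langle\chi,f^{(\beta)}\rangle$. Choose $A$ such that $K_z$, $H_z$ and $D$ vanish outside $(-A,A)$ for $|z|\le\eta$.

\medskip
\noindent\emph{Smoothing in $x$.} Cut $I$ into $\lceil |I|/(2\eta\min h_n)\rceil$ blocks of equal length. On a block with center $x_0$, let $w$ be the minimum of $w_n$ and $h=(w/L)^{1/\beta}$. Every point of the block has the form $x_0+hz$ with $|z|\le\eta$. Let $\widetilde X_i=(X_i-x_0)/h$, let $N$ be the number of indices with $|\widetilde X_i|\le A$, and let $u=w\|\psi\|_2\sqrt{2N/A}$. For $G\in\{K_z,H_z,D\}$, define
\[
\widehat S(G,t)=\sum_{|\widetilde X_i|\le A}a_i\1_{\{Y_i\le t\}},\qquad
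a_i=\frac{2A}{N}\big(G(\widetilde X_i)+\gamma_0+\gamma_1\widetilde X_i\big),
\]
where $\gamma_0,\gamma_1$ are determined by $\sum a_i=\int G$ and $\sum a_i\widetilde X_i=\int vG(v)\,dv$.

\medskip
\noindent\emph{A grid in $t$.} Let $T=\lfloor\sqrt{\log n}\rfloor$ and $M=T^2$. For $0<k<M$, let $t_k$ be the empirical quantile of order $k/M$ of the pilot sample $\{Y_i:A<\widetilde X_i\le2A\}$. Put $t_0=-\infty$ and $t_M=+\infty$.

\medskip
\noindent\emph{A nonlinear correction.} For integers $0\le r\le T$, let
\[
\sigma(r)=\min\{(1+r)^{4/7},\sqrt T\},\qquad \omega(r)=\min\{(1+r)^{8/7},\sqrt T\}.
\]
For a path $y=(y(0),\dots,y(T))$ and an integer $0\le\rho\le T$, define
\[
e(y,\rho)=1+\max_{\rho\le r\le T}\frac{(2\rho-r-y(r))_+}{\sigma(r)},\qquad
\Gamma(y)=e(y,0)^8\max_{0\le\rho\le T}\frac{\omega(\rho)}{e(y,\rho)^4},
\]
and $\delta(y)=\log\Gamma(y)-\log\Gamma(-y)$. For $M/4\le k\le3M/4$, put
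\[
y_k(r)=\frac{M}{2w}\big(\widehat S(D,t_{k+r})-\widehat S(D,t_k)\big),\qquad\delta_k=\delta(y_k).
\]
For the other values of $k$, put $\delta_k=0$. The estimator is, for $t_k\le t<t_{k+1}$,
\begin{equation}\label{E:est}
\widehat F^*_n(t|x_0+hz)=\widehat S(K_z,t)+\widehat S(H_z,t)-\widehat S(H_z,t_k)+\frac{\theta w}{u^2}\,\delta_k .
\end{equation}
It is set to $0$ if one of these quantities is undefined.

\begin{theorem}\label{T:up}
Let $\beta\in\{1,2\}$. Under (F.1-2) and (W), we have
\[
\Pi_n(\widehat F_n^*)\ge\exp(-C\Lambda_n)-o(1).
\]
\end{theorem}

For comparison, we record what the first term of \eqref{E:est} achieves at a single value of $t$.

\begin{proposition}\label{P:one}
Under the same assumptions, let $\widetilde F_n(t|x_0+hz)=\widehat S(K_z,t)$. Then
\[
\sup_{t\in\R}\sup_{F\in\mathcal F}\PP\big\{|\widetilde F_n(t|x)-F(t|x)|>w_n(x)\text{ for some }x\in I\big\}\le C(\log n)^{-1/4}\Lambda_n+o(1).
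\]
\end{proposition}

\begin{remark}\hspace{0.1cm}
\begin{enumerate}
\item The factor $(\log n)^{1/4}\asymp\sqrt T$ has a simple explanation. About $T$ nearly independent values of $t$ close to the conditional median contribute to the failures of a band. If the bias is maximal at all of them, a linear smoother fails $T$ times more often than at one value. A shift of the band divides this probability by some factor $\varrho$. But it multiplies by $\varrho$ the probability of failure under a law whose bias is minimal at only one value. The balance is at $\varrho=\sqrt T$. The term $\delta_k$ chooses the direction and size of the shift from the way an estimate of $\partial_x^\beta F$ varies with $t$.
\item Some ideas are borrowed. Independent bumps in the lower bound come from~\cite{Kor,Don}. Testing one law against a mixture of many is classical, see~\cite{LT}. Balancing the errors of pairwise tests by antisymmetric shifts appears in Goldenshluger, Juditsky and Nemirovski~\cite{GJN}. Conditioning a Gaussian field on its value at one point of a small cell is the method of Pickands~\cite{Pic}.
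\item The estimator uses $\beta$, $L$ and $w_n$, and needs no other knowledge of $f_X$. Its purpose is to show that Theorem~\ref{T:low} is sharp, and we make no claim for moderate $n$. The constants $c$ and $C$ differ, so we do not obtain the limit of the coverage when $\Lambda_n\asymp1$.
\end{enumerate}
\end{remark}

\section{\bf The narrowest certainty bands}\label{S:app}
\subsection{Application to the {\it cond-cdf}}

Theorems~\ref{T:low} and~\ref{T:up} give at once the following criterion.

\begin{corollary}\label{C:test}
Let $\beta\in\{1,2\}$. Under (F.1-2) and (W), a certainty band over $\mathcal F$ with half-width $w_n$ exists if and only if $\Lambda_n\to0$. The best worst-case coverage tends to $0$ if and only if $\Lambda_n\to\infty$.
\end{corollary}

This covers constant widths, as well as widths proportional to $f_X^{-1/2}$ as in~\cite{FFMM}. The integral is simplest for
\begin{equation}\label{E:w}
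w_n(x)=\left(\frac{L^{1/\beta}\,\ell_n}{2(2\beta+1)\|\psi\|_2^2\,nf_X(x)}\right)^{\beta/(2\beta+1)},\qquad \ell_n\asymp\log n .
\end{equation}
Indeed, $u_n^2=2\ell_n/(2\beta+1)$ is then constant on $I$, and
\[
(2\beta+1)\log\Lambda_n=\log n-\frac{2\beta+5}4\log\log n-\ell_n+O(1).
\]
Inserting this into the results of Section~\ref{S:main} yields the next corollary.

\begin{corollary}\label{C:exp}
Let $\beta\in\{1,2\}$, assume (F.1-2), and let $w_n$ be given by \eqref{E:w}. A certainty band over $\mathcal F$ with half-width $w_n$ exists if and only if
\[
\ell_n-\log n+\frac{2\beta+5}4\log\log n\to+\infty .
\]
Suppose moreover that $\ell_n=\log n-\gamma\log\log n$.
\begin{enumerate}
\item If $1<\gamma<(2\beta+5)/4$, then $\Pi_n(\widehat F_n^*)\to1$, whereas $\Pi_n(\widehat F)\to0$ for every local linear smoother at scale $b_n$.
\item If $(2\beta+5)/4<\gamma<(2\beta+3)/2$, then each single curve $F(t|\cdot)$ can be covered on $I$ with a probability tending to one uniformly over $\mathcal F$, whereas $\sup_{\widehat F}\Pi_n(\widehat F)\to0$.
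\end{enumerate}
\end{corollary}

\begin{remark}
For $\beta=1$, the critical half-width is
\[
\left(\frac{L}{4nf_X(x)}\Big(\log n-\frac74\log\log n+O(1)\Big)\right)^{1/3}.
\]
For $\beta=2$, the coefficient $7/4$ becomes $9/4$ and the order is $(\log n/n)^{2/5}$. With the reference bandwidth $h\asymp n^{-1/5}$ of~\cite{FFMM}, the half-width $L_n$ is larger than this by a factor of order $(\log n)^{1/10}$.
\end{remark}

\subsection{Application to the conditional quantiles}

A reference chart, such as the fetal growth chart in~\cite{FFMM}, is a family of estimated quantile curves $\widehat q_\alpha(x)\in[-\infty,+\infty]$, $0<\alpha<1$. We say that it has precision $w_n$ if the true proportion below each curve is within $w_n$ of its nominal value:
\[
|F(\widehat q_\alpha(x)|x)-\alpha|\le w_n(x)\qquad\text{for all }x\in I,\ 0<\alpha<1 .
\]

\begin{corollary}\label{C:quant}
Let $\beta\in\{1,2\}$. Under (F.1-2) and (W), there is a chart which has precision $w_n$ with a probability tending to one uniformly over $\mathcal F$ if and only if $\Lambda_n\to0$.
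\end{corollary}

\section{\bf Proofs}\label{S:proofs}
\subsection{Preliminary lemmas}

Let $\Omega_n$ be the event that the empirical distribution function of the $X_i$ is uniformly within $\sqrt{\log n/n}$ of the true one. Then $\PP(\Omega_n)\to1$. On $\Omega_n$, uniformly in $x_0\in I$, $h\asymp b_n$ and bounded $v<v'$,
\begin{equation}\label{E:design}
\#\{i:v<(X_i-x_0)/h\le v'\}=nhf_X(x_0)\big(v'-v+O(n^{-c})\big).
\end{equation}
\emph{From now on we condition on a design in $\Omega_n$.} The $Y_i$ are then independent.

The function $u_n^2$ varies by $o(1)$ over distances $O(b_n)$. Therefore, for a regular grid $(x_j)$ of $I$ with mesh of order $b_n$,
\begin{equation}\label{E:riemann}
\sum_ju_n(x_j)^{-1/2}e^{-u_n(x_j)^2/2}\asymp\Lambda_n .
\end{equation}
Recall that a Kiefer process $\mathcal K$ is a continuous centered Gaussian process on $[0,1]^2$ with covariance $(s\wedge s')(p\wedge p'-pp')$.

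\begin{lemma}\label{L:KMT}
Let $\sqrt n\le N\le n$, and let $F_0,\dots,F_N$ be continuous distribution functions with $\|F_i-F_0\|_\infty\le n^{-1/6}$. Let $Y_1,\dots,Y_N$ be independent with $Y_i\sim F_i$, and put $\varepsilon_i(t)=\1_{\{Y_i\le t\}}-F_i(t)$. Each of the following holds on a suitable probability space, with probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(a)] For a Kiefer process $\mathcal K$, all $s,s'\in[0,1]$ and all $t$,
\[
\Big|N^{-1/2}\sum_{i\le Ns}\varepsilon_i(t)-\mathcal K(s',F_0(t))\Big|\le n^{-c}+|s-s'|^{1/3}\log n .
\]
\item[(b)] Let $g\in\R^N$ be given, with Euclidean norm $\|g\|>0$ and $\max|g_i|\le C\|g\|/\sqrt N$. For a Brownian bridge $B$, uniformly in $t$,
\[
\sum_ig_i\varepsilon_i(t)=\|g\|\big(B(F_0(t))+O(n^{-c})\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_i=F_i^{-1}(U_i)$ with independent uniform $U_i$, and let $\varepsilon^0_i(p)=\1_{\{U_i\le p\}}-p$. By Koml\'os, Major and Tusn\'ady~\cite{KMT}, $\mathcal K$ can be constructed so that, for all $x>0$,
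\[
\PP\Big\{\max_{k\le N}\sup_p\Big|\sum_{i\le k}\varepsilon_i^0(p)-\sqrt N\,\mathcal K(k/N,p)\Big|>(C\log N+x)\log N\Big\}\le Ce^{-cx}.
\]
We take $x=\log^2n$. The H\"older norm of order $1/3$ of $\mathcal K$ is finite and has Gaussian tails, so it exceeds $\log n$ with probability $O(n^{-3})$.

Next, $\varepsilon_i(t)-\varepsilon_i^0(F_0(t))$ is centered and bounded, with variance at most $n^{-1/6}$. Cut $\R$ into $2N$ intervals, on each of which $\sum_{i=1}^N(F_i+F_0)$ increases by $1$. By Bernstein's inequality, outside an event of probability $O(n^{-3})$, the partial sums of these differences are at most $\sqrt N\,n^{-1/12}\log n$ in absolute value at all the endpoints. Outside another such event, the monotone functions $\sum_i\1_{\{U_i\le F_i(t)\}}$ and $\sum_i\1_{\{U_i\le F_0(t)\}}$ increase by at most $\log^2n$ on each interval. This proves (a).

For (b), number the observations so that $g_i$ is nondecreasing. Its total variation is then $O(\|g\|/\sqrt N)$. Sum by parts, use (a) with $s=s'$, and take
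\[
B(p)=\frac{\sqrt N}{\|g\|}\sum_ig_i\big\{\mathcal K(i/N,p)-\mathcal K((i-1)/N,p)\big\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:bridge}
Let $B$ be a Brownian bridge and $\tau_k=1/2+k/u^2$. For $u$ large and $0\le a\le\log u$,
\[
\PP\Big\{\max_{1\le k\le u}2B(\tau_k)>u+a/u\Big\}\ge c\,e^{-a}e^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the standard normal tail and $u'=u+a/u$, so that $\Psi(u')\ge cu^{-1}e^{-a-u^2/2}$. The variance of $2B(\tau_k)$ is at least $1-4/u^2$. Hence $E_k=\{2B(\tau_k)>u'\}$ has probability at least $c_2\Psi(u')$, for some $c_2>0$. The variance of $B(\tau_k)+B(\tau_l)$ is at most $1-|k-l|/(2u^2)$. Since $e^{x^2/2}\Psi(x)$ decreases, it follows that $\PP(E_k\cap E_l)\le\Psi(u')e^{-|k-l|/4}$. Choose an integer $q$ with $\sum_{j\ge1}e^{-qj/4}\le c_2/2$. Bonferroni's inequality over the multiples of $q$ gives the lower bound $\lfloor u/q\rfloor c_2\Psi(u')/2$.
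\end{proof}

\begin{lemma}\label{L:aux}
There exist $\eta$, $v_0$, $\lambda$ and $\chi$ satisfying (K.3-4).
\end{lemma}

\begin{proof}
For $\beta=1$, the function $\kappa$ jumps from $1/2$ to $-1/2$ at $v_0=0$.

For $\beta=2$, we show that $\kappa$ has a simple zero $v_0>0$. On $(0,\infty)$ we have $\kappa''=-K$, so $\kappa$ is $C^3$ there, is not identically zero, and has bounded support. By \eqref{E:kappa}, on each component $(a,b)$ of $\{v>0:\kappa(v)\ne0\}$ it is a quartic polynomial whose leading coefficient has the sign of $-\kappa$. It is thus a multiple neither of $(v-b)^4$ nor of $(v-a)^2(v-b)^2$. The first fact shows that $(0,b)$ cannot be the only component, so some component has $a>0$. The second shows that $a$ or $b$ is then a simple zero.

In both cases, let $\lambda$ be $c_1(v-v_0)$ times a smooth cutoff function with small support, equal to $1$ near $v_0$, where $c_1$ is small and has the appropriate sign. Take $\chi$ with support in $\{\lambda>0\}$, and then $\eta$ small.
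\end{proof}

The last lemma is deterministic. It is the key to the upper bound, because it bounds a sum of $T$ terms by $\sqrt T$ without any regularity of the sequence $(d_k)$.

\begin{lemma}\label{L:comb}\hspace{0.1cm}
\begin{enumerate}
\item[(a)] If $|y(r)-y'(r)|\le a\sigma(r)$ for all $r$, then $|\delta(y)-\delta(y')|\le24\log(1+a)$.
\item[(b)] Let $(d_k)$ be any nonnegative sequence and $y^0_k(r)=r+d_k-d_{k+r}$. For every $\epsilon>0$ and every $k_0$,
\[
\sum_{k_0\le k<k_0+T}\exp\big(-\epsilon d_k-\delta(y_k^0)\big)\le C_\epsilon\sqrt T,
\]
where $C_\epsilon$ depends only on $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e(y,\rho)\le e(y',\rho)+a\le(1+a)e(y',\rho)$, and the same with $y$ and $y'$ exchanged. So each of $\Gamma(y)$ and $\Gamma(-y)$ changes by a factor of at most $(1+a)^{12}$, which is (a). We turn to (b).

\medskip
\noindent\emph{Step A: reduction to the zeros of $d$.} The indices with $\lceil d_k\rceil=l$ are zeros of $d'=(d-l)_+$, and they satisfy $|y_k^0(r)-(r-d'_{k+r})|\le l$. Since $\sigma\ge1$ and $\sum_le^{-\epsilon l}(1+l)^{24}<\infty$, part (a) reduces the problem to the following claim. If $\cS$ is a set of zeros of $d$ with diameter at most $T$, then
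\begin{equation}\label{E:zeros}
\sum_{k\in\cS}\frac{\Gamma(-y^0_k)}{\Gamma(y^0_k)}\le C\sqrt T .
\end{equation}
For $k\in\cS$ we have $y_k^0(r)\le r$, and so $e(-y^0_k,0)=1$. Hence, for some $\rho_k$,
\[
\Gamma(-y^0_k)=\omega(\rho_k)\,e(-y^0_k,\rho_k)^{-4}\le\sqrt T .
\]

\medskip
\noindent\emph{Step B: the denominator.} In what follows $m$, $m'$ and $R$ run over $1,2,4,\dots$ Let $\cS_m=\{k\in\cS:m\le e(y^0_k,0)<2m\}$. Take $k\le k'$ in $\cS_m$, and put $\rho=k'-k$ and $r'=r-\rho$. For $r\ge\rho$ we have $2\rho-r-y^0_k(r)=-r'-y^0_{k'}(r')$ and $\sigma(r)\ge\sigma(r')$. Therefore
\begin{equation}\label{E:shift}
e(y^0_k,k'-k)\le e(y^0_{k'},0)<2m .
\end{equation}
With $k^*=\max\cS_m$, this gives $\Gamma(y^0_k)\ge m^4\omega(k^*-k)/16$. Since $1/\omega(r)\le(1+r)^{-8/7}+T^{-1/2}$, the part of \eqref{E:zeros} coming from $\cS_m$ is at most
\[
Cm^{-4}\Big(\sqrt T+T^{-1/2}\sum_{k\in\cS_m}\Gamma(-y^0_k)\Big).
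\]
It is thus enough to prove that
\begin{equation}\label{E:num}
\sum_{k\in\cS_m}\Gamma(-y^0_k)\le Cm^3T .
\end{equation}

\medskip
\noindent\emph{Step C: the numerator.} Let $\cS_{m,m'}=\{k\in\cS_m:m'\le e(-y_k^0,\rho_k)<2m'\}$ and $\mu=m+m'$. Take $k\in\cS_{m,m'}$ and $k'\in\cS_m$ with $\rho=k'-k\ge0$. At $r=\rho\vee\rho_k$, inequality \eqref{E:shift} gives
\[
2(\rho\wedge\rho_k)=\big(2\rho-r-y_k^0(r)\big)+\big(2\rho_k-r+y_k^0(r)\big)\le(2\mu-2)\sigma(r).
\]
Consequently
\begin{equation}\label{E:gap}
1+(\rho\wedge\rho_k)\le\mu\,\sigma(\rho\vee\rho_k).
\end{equation}

At most $\mu\sqrt T$ elements $k$ of $\cS_{m,m'}$ satisfy $1+k^*-k\le\mu\sqrt T$. They contribute at most $\mu T(m')^{-4}$ to \eqref{E:num}. For the other elements, \eqref{E:gap} with $k'=k^*$ forces $1+\rho_k\le\mu\sqrt T$. We group them according to $R\le1+\rho_k<2R$, where $R\le\mu\sqrt T$.

Let $k<k'$ belong to the same group. According as $k'-k\le\rho_k$ or $k'-k>\rho_k$, inequality \eqref{E:gap} gives
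\[
1+k'-k\le\mu(2R)^{4/7}\qquad\text{or}\qquad k'-k\ge l_R:=\tfrac12(R/\mu)^{7/4}.
\]
So a half-open interval of length $l_R$ contains at most $\mu(2R)^{4/7}$ elements of the group. As $l_R\le T$, at most $2T/l_R$ such intervals cover $\cS$. Each element contributes at most $(2R)^{8/7}(m')^{-4}$, and hence the group contributes at most
\[
C\mu^{11/4}(m')^{-4}\,T\,R^{4/7+8/7-7/4}\le C\mu^3(m')^{-4}\,T\,R^{-1/28}.
\]
We sum over $R$, and then over $m'$ using $\mu\le2mm'$. This proves \eqref{E:num}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:low}}\hspace{0.1cm}

\medskip
\noindent{\bf Step 1}: \emph{a family of laws.} Let $(x_j)$ be a regular grid of $I$ with mesh $3C_1b_n$. Put
\[
w_j'=(1+1/n)w_n(x_j),\qquad h'_j=(w'_j/L)^{1/\beta},\qquad \phi_j(x)=w'_j\,\psi\big((x-x_j)/h'_j\big).
\]
We choose $C_1$ so that $\phi_j$ is supported in the window $I_j=[x_j\pm C_1b_n]$. These windows are disjoint.

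In the window $I_j$, write $u=u_n(x_j)$ and $\tau_k=1/2+k/u^2$ for $1\le k\le u$. Let $\Theta_0$ be the piecewise linear function on $[0,1]$ with values $0,1,1,0$ at $0,2/5,3/5,1$. Let $\Delta_k$ be the one with values $0,1,0$ at $0,\tau_k,1$. Set $\Theta_{j,0}=\Theta_0$ and $\Theta_{j,k}=\Theta_0-2\Delta_k$. By concavity $0\le\Delta_k\le\Theta_0$, so $|\Theta_{j,k}|\le1$. For any choice of indices $0\le k_j\le u_n(x_j)$, define
\begin{equation}\label{E:family}
F(t|x)=t+\sum_j\phi_j(x)\Theta_{j,k_j}(t),\qquad 0\le t\le1 .
\end{equation}
Its density in $t$ is $1+O(b_n^\beta)$, and $|\partial_x^\beta F|\le L$. Thus $F\in\mathcal F$.

Draw the $k_j$ independently, with $k_j=0$ with probability $1/2$ and $k_j$ uniform on $\{1,\dots,\lfloor u\rfloor\}$ otherwise. We have $F(\tau_k|x_j)=\tau_k+w'_j$ if $k_j=0$, and $F(\tau_k|x_j)=\tau_k-w'_j$ if $k_j=k$. So, if the error of $\widehat F(\cdot|x_j)$ is smaller than $w'_j$, then $k_j=0$ exactly when $\widehat F(\tau_k|x_j)>\tau_k$ for all $k$. A band which covers $F$ therefore decides correctly, for every $j$, whether $k_j=0$.

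Let $P_{j,k}$ be the law of the responses in $I_j$ when $k_j=k$, and let $\bar P_j$ be the average of the $P_{j,k}$ over $k\ge1$. The $k_j$ are independent under the posterior law. The Bayes probability that all decisions are correct is thus at most the product of the optimal probabilities in each window, namely
\begin{equation}\label{E:prod}
\prod_j(1-\pi_j/2),\qquad\text{where }\pi_j=\int\min(dP_{j,0},d\bar P_j).
\end{equation}

\medskip
\noindent{\bf Step 2}: \emph{one window.} We drop the index $j$. Let $g_i=\phi(X_i)$ for the $N\asymp nb_n$ design points in the window. By \eqref{E:design}, $2\|g\|=u+O(n^{-c})$. Under $P_0$, the response $Y_i$ has density $1+g_i\Theta_0'$, and
\[
\mathcal L_k:=\log\frac{dP_k}{dP_0}=\sum_i\log\Big(1-\frac{2g_i\Delta_k'(Y_i)}{1+g_i\Theta_0'(Y_i)}\Big),\qquad
\Delta'_k(t)=\frac{\1_{\{t\le\tau_k\}}-\tau_k}{\tau_k(1-\tau_k)} .
\]
The fraction inside the logarithm is centered under $P_0$. So the $i$th term has mean $-2g_i^2/(\tau_k(1-\tau_k))+O(b_n^{3\beta})$. It also differs from $-2g_i\Delta_k'(Y_i)$ by $O(b_n^{2\beta})$. Note that $Nb_n^{2\beta}\asymp\log n$. We apply Hoeffding's inequality to the centered differences, and Lemma~\ref{L:KMT}(b) to $-g$ with $F_0$ uniform. With $P_0$-probability at least $1-2n^{-2}$, uniformly in $k$,
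\[
\mathcal L_k=\frac{\|g\|}{\tau_k(1-\tau_k)}\big(2B(\tau_k)-2\|g\|\big)+o(1).
\]
Suppose also that $2B(\tau_k)>u+(1+\frac12\log u)/u$ for some $k$. Since $\tau_k(1-\tau_k)\le1/4$, we get $\mathcal L_k\ge\log u$, and hence $d\bar P/dP_0\ge1$. By Lemma~\ref{L:bridge},
\[
\pi\ge P_0\{d\bar P/dP_0\ge1\}\ge cu^{-1/2}e^{-u^2/2}-2n^{-2}.
\]
By \eqref{E:riemann}, the product \eqref{E:prod} is at most $\exp(-c\Lambda_n)+o(1)$. The prior does not depend on the design, so integration over the design ends the proof. \qed

\begin{remark}
The lower bound remains true on the subclass of laws with a bounded response and a continuous joint density on $J\times\R$, as assumed in~\cite{FFMM}. Indeed, for fixed $n$, add to $Y$ an independent variable with a smooth density supported in $[-\epsilon,\epsilon]$. This preserves $\mathcal F$. As $\epsilon\to0$, the finitely many laws \eqref{E:family} are approached both uniformly and in total variation, and the inequality $w_n(x_j)<w_j'$ is strict.
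\end{remark}

\subsection{Proof of Proposition~\ref{P:lin}}

We keep the notation above, with $C_1\ge C_0$, and take the single law $F(t|x)=t-\Theta_0(t)\sum_j\phi_j(x)$. Let $W$ be the vector of weights at $x_j$. Since $\sum W_i=1$, we have $\|W\|\ge N^{-1/2}$, so Lemma~\ref{L:KMT}(b) applies to $W$. With probability at least $1-n^{-2}$, for all $k$,
\begin{align*}
\widehat F(\tau_k|x_j)-F(\tau_k|x_j)&=w'_j-\sum_iW_ig_i+\|W\|\big(B(\tau_k)+O(n^{-c})\big)\\
&\ge w'_j+\|W\|\big(B(\tau_k)-u/2-Cn^{-c}\big),
\end{align*}
by the Cauchy-Schwarz inequality. By Lemma~\ref{L:bridge} with $a=1$, the band fails at $x_j$ with probability at least $ce^{-u^2/2}-n^{-2}$. These failures are independent, because the windows are disjoint. We conclude with \eqref{E:riemann} and $\sqrt u\asymp(\log n)^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{T:up}}

We fix a block and use the notation of Section~\ref{S:est}. By \eqref{E:design}, $u^2=u_n(x_0)^2+o(1)$ and $u\asymp T$. The main task is to prove that
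\begin{equation}\label{E:block}
\PP\Big\{\sup_{|z|\le\eta}\sup_{t\in\R}|\widehat F^*_n-F|(t|x_0+hz)>w\Big\}\le Cu^{-1/2}e^{-u^2/2}+2n^{-2},
\end{equation}
where $\widehat F_n^*$ is given by \eqref{E:est} for all $|z|\le\eta$.

\medskip
\noindent{\bf Step 1}: \emph{reduction to a Gaussian process.} By (F.2) and $0\le F\le1$, the derivative $\partial_xF$ is uniformly bounded on $J$. Hence $\|F(\cdot|X_i)-F(\cdot|x_0)\|_\infty\le Cb_n$ when $|\widetilde X_i|\le2A$. Put $p_k=F(t_k|x_0)$. Apply Hoeffding's inequality to the pilot sample at the quantiles of order $k/M$ of $F(\cdot|x_0)$. With probability at least $1-n^{-2}$, we obtain
\begin{equation}\label{E:pilot}
|p_k-k/M|\le1/M\qquad\text{for all }k .
\end{equation}
We condition on a pilot sample satisfying \eqref{E:pilot}. It is independent of the responses used in $\widehat S$.

Let $f_t(v)=F(t|x_0+hv)/w$, so that $|f_t^{(\beta)}|\le1$. On $[-A,A]$, this function is a polynomial of degree at most $\beta-1$ plus a uniformly bounded and uniformly Lipschitz remainder. The weights $a_i$ are exact on the polynomial. By \eqref{E:design}, we get $\gamma_0,\gamma_1=O(n^{-c})$ and $\E\widehat S(G,t)/w=\langle G,f_t\rangle+O(n^{-c})$.

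Number the $\widetilde X_i\in[-A,A]$ in increasing order, and apply Lemma~\ref{L:KMT}(a) with $F_0=F(\cdot|x_0)$. We have
\[
\sum_iG(\widetilde X_i)\varepsilon_i(t)=-\int G'(v)\sum_{\widetilde X_i\le v}\varepsilon_i(t)\,dv,
\]
and the proportion of indices with $\widetilde X_i\le v$ is $(v+A)/(2A)+O(n^{-c})$. The partial sums of the $\varepsilon_i(t)$ are $O(\sqrt N\log n)$, so the terms in $\gamma_0,\gamma_1$ are negligible. Thus, with probability at least $1-n^{-2}$, uniformly in $t$, $|z|\le\eta$ and $G\in\{K_z,H_z,D\}$,
\begin{equation}\label{E:gauss}
\widehat S(G,t)/w=\langle G,f_t\rangle+u^{-1}Z\big(G,F(t|x_0)\big)+O(n^{-c}).
\end{equation}
Here $Z(G,p)=-2\|\psi\|_2\sqrt{2A}\int G'(v)\mathcal K(\frac{v+A}{2A},p)\,dv$ is a centered Gaussian process with
\[
\E\, Z(G_1,p)Z(G_2,p')=4\|\psi\|_2^2\langle G_1,G_2\rangle(p\wedge p'-pp').
\]
We shall bound the probability that \eqref{E:gauss} holds and $F-\widehat F^*_n>w$ somewhere. The argument uses only \eqref{E:pilot}, \eqref{E:gauss} and $|f_t^{(\beta)}|\le1$. Since $\delta$ is odd, the opposite deviation follows by replacing $(\widehat S,f_t,Z)$ with $(-\widehat S,-f_t,-Z)$.

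\medskip
\noindent{\bf Step 2}: \emph{the bias.} For $t_k\le t<t_{k+1}$, the deterministic part of $(F-\widehat F_n^*)/w$ is
\[
\langle\kappa_z-\lambda_z,f_t^{(\beta)}\rangle+\langle\lambda_z,f_{t_k}^{(\beta)}\rangle\le1-\theta-V_k(z),\qquad
V_k(z):=\int\big(|\lambda_z|-\lambda_zf^{(\beta)}_{t_k}\big),
\]
by \eqref{E:kappa} and (K.3). Put $d_k=\frac M2(1-\langle D,f_{t_k}\rangle)\in[0,M]$. The integrand of $V_k$ is nonnegative, so (K.4) gives $V_k(z)\ge cd_k/M$.

For $|z|,|z'|\le\eta$, the functions $\lambda_z$ and $\lambda_{z'}$ are linear with opposite signs between $v_0+z$ and $v_0+z'$. Hence
\[
V_k(z)+V_k(z')\ge\int\big(|\lambda_z|+|\lambda_{z'}|-|\lambda_z+\lambda_{z'}|\big)\ge|c_1|(z-z')^2/2 .
\]
Taking for $z'$ a minimizer $z_k^*$ of $V_k$ on $[-\eta,\eta]$, we obtain
\begin{equation}\label{E:V}
u^2V_k(z)\ge c\,d_k+c\,T^2(z-z_k^*)^2 .
\end{equation}
Let $\nu_k(z,p)=Z(K_z,p)+Z(H_z,p)-Z(H_z,p_k)$. If $F-\widehat F^*_n>w$ somewhere, then for some $k$, $|z|\le\eta$ and $p\in[p_k,p_{k+1}]$,
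\begin{equation}\label{E:fail}
-u\,\nu_k(z,p)/\theta\ge u^2+u^2V_k(z)/\theta+\delta_k-1 .
\end{equation}

Consider first all $k\notin[M/4,3M/4]$, for which $\delta_k=0$. The variance of $\nu_k(z,p)/\theta$ is then at most $3/4+o(1)\le4/5$. The expected supremum over $(k,z,p)$ is bounded, by Dudley's entropy bound. The Borell-TIS inequality (see~\cite{AT} for both) bounds the probability of \eqref{E:fail}, for all these $k$ together, by
\[
\exp\big(-\tfrac58(u-C)^2\big)\le Cu^{-1}e^{-u^2/2}.
\]

\medskip
\noindent{\bf Step 3}: \emph{one central cell.} Fix $k\in[M/4,3M/4]$ and $z_j=j/T\in[-\eta,\eta]$. Let $E_{jk}$ be the event that \eqref{E:gauss} holds and that \eqref{E:fail} holds at some point of the cell
\[
\{(z,p):|z|\le\eta,\ |z-z_j|\le1/T,\ p_k\le p\le p_{k+1}\}.
\]
Put $\xi=-Z(K_{z_j},p_k)/\theta$ and $s_k=u|2p_k-1|$. The variance of $\xi$ is $4p_k(1-p_k)=1-s_k^2/u^2\ge1/2$. Since $\|\psi\|_2^2K=\theta\psi$, regression on $\xi$ gives, for $p\ge p_k$,
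\begin{equation}\label{E:reg}
Z(G,p)=-\xi\,\langle G,\psi_{z_j}\rangle\frac{1-p}{1-p_k}+Z^\perp(G,p),
\end{equation}
where $Z^\perp$ is independent of $\xi$. Define $\nu_k^\perp$ from $Z^\perp$ as $\nu_k$ was defined from $Z$, and let
\[
R_1=u\sup_{\rm cell}|\nu_k^\perp|,\qquad
R_2=\max_{0\le r\le T}\frac{|\zeta(r)|}{\sigma(r)},\qquad
\zeta(r)=\frac M{2u}\big(Z^\perp(D,p_{k+r})-Z^\perp(D,p_k)\big).
\]

We claim that $R_1$ and $R_2$ have uniformly Gaussian tails. Passing from $Z$ to $Z^\perp$ does not increase any variance. The process $u\nu_k^\perp$ vanishes at $(z_j,p_k)$, and its increments have variance at most $Cu^2(|z-z'|^2+|p-p'|)$. The sides of the cell are $O(1/u)$ and $O(1/u^2)$, so Dudley's bound gives $\E R_1\le C$. Similarly $\zeta(0)=0$, and $\zeta(r)-\zeta(r')$ has variance at most $C|r-r'|$ by \eqref{E:pilot}. Hence $\E\max_{r\le\rho}|\zeta(r)|\le C\sqrt\rho$. Using $1/\sigma(r)\le(1+r)^{-4/7}+T^{-1/2}$ and summing over dyadic ranges of $r$, we get $\E R_2\le C$. All the variances involved are bounded, and the Borell-TIS inequality proves the claim.

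We now compute the regression terms. As $\psi$ is Lipschitz with compact support,
\[
\langle\psi_z,\psi_{z_j}\rangle=\|\psi\|_2^2-\tfrac12\|\psi_z-\psi_{z_j}\|_2^2=\|\psi\|_2^2+O(u^{-2})
\]
on the cell. Also $p-p_k=O(u^{-2})$. So \eqref{E:reg} gives $-\nu_k=\xi(\theta+O(u^{-2}))-\nu_k^\perp$, and
\begin{equation}\label{E:nu}
-u\,\nu_k(z,p)/\theta\le u\xi+C(1+|\xi-u|+R_1).
\end{equation}
Next, $\langle D,\psi_{z_j}\rangle=\langle\chi,\psi_{z_j}^{(\beta)}\rangle=1$ by \eqref{E:kappa} and (K.3-4). Therefore
\[
y_k(r)=d_k-d_{k+r}+\frac\xi u\cdot\frac{M(p_{k+r}-p_k)}{2(1-p_k)}+\zeta(r)+o(1).
\]
Here $M(p_{k+r}-p_k)=r+O(1)$, $1/(2(1-p_k))=1+O(s_k/u)$ and $r\le Cu$. With $y^0_k$ as in Lemma~\ref{L:comb}, it follows that
\[
|y_k(r)-y_k^0(r)|\le C(1+|\xi-u|+s_k+R_2)\,\sigma(r).
\]
Part (a) of that lemma gives
\begin{equation}\label{E:delta}
\delta_k\ge\delta(y_k^0)-C(1+|\xi-u|+s_k+R_2).
\end{equation}
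Since $\delta(0)=0$, it also gives $|\delta(y_k^0)|\le C\log u$.

Put $Q_{jk}=d_k+(j-Tz_k^*)^2$ and $R_3=1+s_k+R_1+R_2$. By \eqref{E:V}, \eqref{E:fail}, \eqref{E:nu} and \eqref{E:delta}, on $E_{jk}$ we have
\[
u(\xi-u)+C|\xi-u|\ge\delta(y_k^0)+cQ_{jk}-CR_3 .
\]
The left side equals $u(\xi-u)(1\pm C/u)$. Dividing by this factor and using $|\delta(y_k^0)|\le C\log u$, we obtain, with new constants,
\[
u(\xi-u)\ge\delta(y_k^0)+cQ_{jk}-CR_3 .
\]
The right side is independent of $\xi$. If $\varsigma^2=1-s_k^2/u^2$, then $x^2/(2\varsigma^2)\ge ux-u^2\varsigma^2/2$ for all $x$. Integrating the resulting bound on the density of $\xi$ gives, for every real $a$,
\[
\PP\{u(\xi-u)\ge a\}\le u^{-1}\exp(-u^2/2-s_k^2/2-a).
\]
Since $\E e^{CR_3}\le C'e^{Cs_k}$, we conclude that
\begin{equation}\label{E:cell}
\PP(E_{jk})\le Cu^{-1}e^{-u^2/2}\exp\big(-\delta(y_k^0)-c\,d_k-c(j-Tz_k^*)^2-s_k^2/4\big).
\end{equation}

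\medskip
\noindent{\bf Step 4}: \emph{summation.} The sum over $j$ of $\exp(-c(j-Tz^*_k)^2)$ is bounded. By \eqref{E:pilot}, $s_k\ge c|k-M/2|/T-C$. Cut the central values of $k$ into runs of at most $T$ consecutive integers, and apply Lemma~\ref{L:comb}(b) to each run. This yields
\[
\sum_{j,k}\PP(E_{jk})\le Cu^{-1}e^{-u^2/2}\sqrt T\sum_{i\in\mathbb Z}e^{-ci^2}\le Cu^{-1/2}e^{-u^2/2},
\]
which proves \eqref{E:block}.

Finally, let $\pi_i$ be the probability that the band fails on the $i$th block, given the design only. By \eqref{E:block} and \eqref{E:riemann}, $\max_i\pi_i\to0$ and $\sum_i\pi_i\le C\Lambda_n+o(1)$. A failure on a block depends only on the responses whose design points lie within $Cb_n$ of it. It is thus independent of the family of all other failures, except for a bounded number of neighbours $i'\sim i$. The Lov\'asz local lemma~\cite[Lemma 5.1.1]{AS} states that if $\pi_i\le q_i\prod_{i'\sim i}(1-q_{i'})$ with $0\le q_i<1$, then with probability at least $\prod_i(1-q_i)$ no failure occurs. We may take $q_i=2\pi_i$, and the product is then at least $\exp(-C\Lambda_n)-o(1)$. Integration over the design completes the proof. \qed

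\subsection{Proof of Proposition~\ref{P:one}}

We repeat Steps 1 to 3 above with $t_k$ replaced by the given $t$, with $p=p_k=F(t|x_0)$, and with $\delta$ replaced by $0$. The two terms in $H_z$ cancel, so \eqref{E:est} becomes $\widetilde F_n$. If $p\notin[1/4,3/4]$, the end of Step 2 applies. Otherwise \eqref{E:cell} holds without the term $\delta(y_k^0)$, and only the sum over $j$ remains. In both cases the band fails on the block with probability at most $Cu^{-1}e^{-u^2/2}+n^{-2}$. A union bound and \eqref{E:riemann} give the result. \qed

\subsection{Proof of Corollary~\ref{C:quant}}

Fix $x$, omit it from the notation, and write $w=w_n(x)$. Suppose that $|\widehat F-F|\le w$ everywhere, and put $\widehat q_\alpha=\inf\{t:\widehat F(t)\ge\alpha\}$. Every $t$ in this set has $F(t)\ge\alpha-w$, and every $t<\widehat q_\alpha$ has $F(t)<\alpha+w$. By continuity of $F$, we get $|F(\widehat q_\alpha)-\alpha|\le w$.

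Conversely, suppose that a chart has precision $w$, and put $\widehat F(t)=\sup\{\alpha:\widehat q_\alpha\le t\}$, with $\sup\emptyset=0$. If $\widehat q_\alpha\le t$, then $\alpha\le F(t)+w$. If $\alpha<F(t)-w$, then $F(\widehat q_\alpha)<F(t)$, and so $\widehat q_\alpha<t$. Hence $|\widehat F-F|\le w$ everywhere. The two problems are therefore equivalent, and Corollary~\ref{C:test} applies. \qed

\end{document}
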